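# Strong Second-Order Theory for Decomposable Functions: A Short Proof via Secants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast local convergence of semismooth Newton methods depends on the invertibility of generalized Jacobians. For composite problems with a $C^2$-strictly decomposable nonsmooth part, Ouyang and Milzarek characterized a strong second-order sufficient condition (SSOSC) by such invertibility, by uniform quadratic growth, and by strong metric regularity. We give a short proof of their complete theorem from four classical first-order results. It combines one family of limiting secants of the proximity operator with one inequality for its Jacobians. Epi-convergence, second-order chain rules, and the theory of tilt stability are not used. The proof also shows that one hypothesis of the theorem, a differentiability assumption on the proximity operator, can be deleted.

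## 1. Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1.1}$$
with $f$ of class $C^2$ and $\varphi:\mathbb R^n\to(-\infty,\infty]$ proper and lower semicontinuous (lsc). Fix $\tau>0$ and write
$$p(z):=\operatorname{prox}_{\tau\varphi}(z)=\operatorname*{argmin}_y\ \varphi(y)+\tfrac1{2\tau}\|y-z\|^2 .$$
Stationary points of (1.1) can be computed from zeros of the natural residual or of the normal map,
$$F^\tau_{\rm nat}(x):=x-p(x-\tau\nabla f(x)),\qquad F^\tau_{\rm nor}(z):=\nabla f(p(z))+\tau^{-1}(z-p(z)).$$
Newton-type methods for these equations need invertible generalized Jacobians. The main theorem of Ouyang and Milzarek [14, Theorem 4.1] relates this requirement to the SSOSC and to several stability properties. Their proof determines the largest element of the generalized Jacobian of $p$ through epi-limits of second subderivatives. We answer the following question affirmatively.

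> *Can the theorem be obtained directly from difference quotients of $p$, without computing any element of its generalized Jacobian?*

### 1.1. Related Works

Strong second-order conditions go back to Robinson [18], and Sun [21] connected them with Clarke's Jacobian in semidefinite programming. Decomposable functions were introduced by Shapiro [20]. The closest work to ours is [14]. It relies on the epi-calculus of its companion paper [13] and on results in [7] from the theory of tilt stability [17, 6].

Tilt stability has also been characterized by subspace containing derivatives [8] and by quadratic bundles [10, 3]; see [9] for KKT mappings. To turn these criteria into an SSOSC, one still has to evaluate the limiting object. Ding, Sarabi, and Wang [3] do so for a class of spectral functions by finding a minimal element of the quadratic bundle. Mordukhovich, Tang, and Wang postulate an extremal Bouligand Jacobian of the proximity operator [12, Assumption 2.3] and verify this for the spectral norm. Tang and Wang [22] treat KKT systems with nondegeneracy, and [15] shows when metric regularity of a definable subdifferential is automatically strong. We know of no proof of the complete theorem other than the original one.

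### 1.2. Contributions

We prove all assertions of [14, Theorem 4.1] without its hypothesis (B.3). No result of [13, 14] is assumed. The simplifications are as follows.

- A secant between two arcs on which $p$ is known explicitly (Proposition 3.1) replaces the exposed faces, strictly complementary approximations, and epi-limits of [14, Section 3.2]. This is what removes (B.3).
- One variance identity (Proposition 2.5) passes from Bouligand to Clarke Jacobians and back. It replaces the matrix representations, Schur complements, and induction of [14, Section 2].
- The Jacobians of $p$ are bounded by a Taylor expansion along $t\mapsto p(z+th)$ (Proposition 3.2). No correspondence between Jacobians and second subderivatives is needed.
- Continuity of the matrix square root replaces the eigenvector perturbation argument behind [14, Proposition 4.4]. The implications involving quadratic growth, for which [14] invokes [7], are proved directly.

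Two ideas are retained from [13, 14]. We test the support function on parabolic arcs in its support set, and we move within the set on which the reference multiplier remains valid.

### 1.3. Notation and Variational Tools

*Sets and functions.* We follow the notation of [19]. The range of a matrix $D$ is $\mathcal R(D)$, and $\iota_S$ is the indicator function of $S$. A closed convex set $\mathcal Q$ has support function $\sigma_{\mathcal Q}$, tangent cone $T_{\mathcal Q}$, and normal cone $N_{\mathcal Q}$. For $\lambda\in\mathcal Q$,
$$\lambda\in\partial\sigma_{\mathcal Q}(y)\iff\sigma_{\mathcal Q}(y)=\langle\lambda,y\rangle\iff y\in N_{\mathcal Q}(\lambda),$$
and the lineality space of the tangent cone is $\operatorname{lin}T_{\mathcal Q}(\lambda)=N_{\mathcal Q}(\lambda)^\perp$. The outer second-order tangent set $T^2_{\mathcal Q}(\lambda,q)$ consists of all $r$ such that $\mathcal Q$ contains points $\lambda+tq+\frac{t^2}2r+o(t^2)$ along some sequence $t\downarrow0$. We write $\partial\psi$ for the limiting subdifferential and set
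$$\mathrm d^2\psi(\bar x|0)(h):=\liminf_{t\downarrow0,\ h'\to h}\frac{\psi(\bar x+th')-\psi(\bar x)}{t^2/2}.$$

*Mappings.* If $p$ is locally Lipschitz, $\partial_Bp(z)$ is the set of limits of Jacobians $p'(z^k)$ with $z^k\to z$, and $\partial p(z):=\operatorname{conv}\partial_Bp(z)$. A mapping $\Phi$ is strongly metrically regular at $\bar y$ for $0\in\Phi(\bar y)$ if $\Phi^{-1}$ has a single-valued Lipschitz localization around $(0,\bar y)$; see [4, Proposition 3G.1].

*Classical tools.* Besides elementary convex analysis, we use the following four results.

**(T.1) Chain rule** [19, Theorem 10.6, Exercise 10.25]. Let $\phi$ be proper, lsc, and convex, and let $F$ be $C^1$ with $F(\bar x)\in\operatorname{dom}\phi$. If $0\in\operatorname{int}(F(\bar x)+F'(\bar x)\mathbb R^n-\operatorname{dom}\phi)$, then $\partial(\phi\circ F)(x)=F'(x)^\top\partial\phi(F(x))$ for $x$ near $\bar x$.

**(T.2) Feasible arcs** [1, Theorem 2.87, Corollary 2.91]. Let $\mathcal N\subseteq\mathbb R^m$ be a closed convex cone, and let $F$ be $C^1$ with $F(\bar x)=0$ and $F'(\bar x)\mathbb R^n-\mathcal N=\mathbb R^m$. If $F'(\bar x)w\in\mathcal N$, there are points $x(t)=\bar x+tw+o(t)$, $t\downarrow0$, with $F(x(t))\in\mathcal N$.

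**(T.3) Mean value theorem** [2, Propositions 2.6.2, 2.6.5]. For locally Lipschitz $p$, the mapping $\partial p$ is compact-valued and upper semicontinuous. Moreover, $p(z_1)-p(z_2)=D(z_1-z_2)$ for some $D\in\operatorname{conv}\partial p([z_1,z_2])$.

**(T.4) Invariance of domain** [4, Section 1F]. A continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is open.

By (T.4), a continuous $\Phi:\mathbb R^n\to\mathbb R^n$ is strongly metrically regular at a zero $\bar y$ exactly when $\|\Phi(y_1)-\Phi(y_2)\|\ge\delta\|y_1-y_2\|$ near $\bar y$ for some $\delta>0$. Hence this property *fails* exactly when there are $y_1^k,y_2^k\to\bar y$ and $t_k\downarrow0$ with
$$\frac{y_1^k-y_2^k}{t_k}\to h\ne0,\qquad\frac{\Phi(y_1^k)-\Phi(y_2^k)}{t_k}\to0.\tag{1.2}$$

### 1.4. Organization

Section 2 fixes the setting and formulates two structural conditions on $p$. Section 3 verifies them. Section 4 states and proves the main theorem.

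## 2. Connecting Secants and Generalized Jacobians

Let $\bar x$ be a stationary point of (1.1), and put $\bar v:=-\nabla f(\bar x)\in\partial\varphi(\bar x)$ and $\bar z:=\bar x+\tau\bar v$. We normalize $\varphi(\bar x)=0$. The following hypotheses, labeled as in [14], are in force from now on.

**Assumption 2.1.**

**(A.1)** *Global prox-regularity.* There are $\rho\ge0$ and $\epsilon>0$ with $\gamma:=1-\tau\rho>0$ such that
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\forall\,y\in\mathbb R^n$$
whenever $v\in\partial\varphi(x)$, $\|x-\bar x\|<\epsilon$, $\|v-\bar v\|<\epsilon$, and $\varphi(x)<\epsilon$.

**(B.1)** *$C^2$-strict decomposability.* Near $\bar x$ we have $\varphi=\sigma_{\mathcal Q}\circ F$, where $\mathcal Q\subseteq\mathbb R^m$ is closed and convex, $F$ is $C^2$, and $F(\bar x)=0$. With $J:=F'(\bar x)$, there is $\bar\lambda\in\mathcal Q$ such that
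$$J^\top\bar\lambda=\bar v,\qquad J\mathbb R^n-\mathcal N=\mathbb R^m,\qquad\text{where }\mathcal N:=N_{\mathcal Q}(\bar\lambda).$$

**(B.2)** *Outer second-order tangent path property.* There are $c>0$ and subspaces $L(\lambda)\subseteq\operatorname{lin}T_{\mathcal Q}(\lambda)$, for $\lambda\in\mathcal Q$ near $\bar\lambda$, such that $\operatorname{dist}(0,T^2_{\mathcal Q}(\lambda,q))<c$ for all unit vectors $q\in L(\lambda)$. Moreover, $L(\lambda^k)\to\operatorname{lin}T_{\mathcal Q}(\bar\lambda)$ in the Painlevé–Kuratowski sense whenever $\mathcal Q\ni\lambda^k\to\bar\lambda$.

We use the abbreviations
$$\ell:=\langle\bar\lambda,F(\cdot)\rangle,\qquad B:=\nabla^2(f+\ell)(\bar x),\qquad S:=J^{-1}\mathcal N,\qquad\mathsf A:=\operatorname{aff}S=S-S .$$
We also set $\theta:=\tau\varphi+\frac12\|\cdot\|^2$, so that $p(z)$ is the set of maximizers in the conjugate $\theta^*(z)=\sup_y\,\langle z,y\rangle-\theta(y)$.

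**Definition 2.2.** The SSOSC holds at $\bar x$ if $B$ is positive definite on $\mathsf A$.

In [14] this condition is written with $\nabla^2f(\bar x)+Q$, where $Q=\Pi_{\mathsf A}\nabla^2\ell(\bar x)\Pi_{\mathsf A}$ and $\Pi_{\mathsf A}$ is the orthogonal projector. The two quadratic forms agree on $\mathsf A$.

### 2.1. Basic Properties

The next facts are known [16, 13]. We prove them to keep the argument self-contained.

**Lemma 2.3.**

(a) *Let $\operatorname{gph}\partial\varphi\ni(x^k,v^k)\to(\bar x,\bar v)$. For large $k$ we have $v^k=F'(x^k)^\top\lambda^k$ with $\lambda^k\in\partial\sigma_{\mathcal Q}(F(x^k))$, and $\lambda^k\to\bar\lambda$.*

(b) *We have $p(x+\tau v)=x$ for all $(x,v)\in\operatorname{gph}\partial\varphi$ near $(\bar x,\bar v)$. Near $\bar z$, the mapping $p$ is single-valued and Lipschitz, $p=\nabla\theta^*$, and each $D\in\partial p(z)$ is symmetric with $0\preceq D\preceq\gamma^{-1}I$.*

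(c) *If $Jw\in\operatorname{span}\mathcal N$, then $w\in\mathsf A$.*

(d) *$\mathrm d^2\psi(\bar x|0)(h)=\langle h,Bh\rangle+\iota_S(h)$ for all $h$.*

*Proof.* (a) Since $\mathcal N\subseteq\operatorname{dom}\sigma_{\mathcal Q}$, (T.1) provides $\lambda^k$. Suppose that a subsequence stays away from $\bar\lambda$, and let $d$ be a cluster point of $(\lambda^k-\bar\lambda)/\|\lambda^k-\bar\lambda\|$ along it. Then $\langle d,\cdot\rangle\le0$ on $\mathcal N$. Also $J^\top d=0$, because $F'(x^k)^\top(\lambda^k-\bar\lambda)\to0$. Thus $\langle d,\cdot\rangle\ge0$ on $J\mathbb R^n-\mathcal N=\mathbb R^m$, contradicting $\|d\|=1$.

(b) In (a) we have $\varphi(x^k)=\langle\lambda^k,F(x^k)\rangle\to0$. So (A.1) applies to all $(x,v)\in\operatorname{gph}\partial\varphi$ near $(\bar x,\bar v)$. With $z=x+\tau v$ it reads
$$\theta(y)-\theta(x)-\langle z,y-x\rangle\ge\tfrac\gamma2\|y-x\|^2\quad\forall\,y,\tag{2.1}$$
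which gives $p(z)=\{x\}$.

Inequality (2.1) at $(\bar x,\bar z)$ shows that $p(z)\neq\emptyset$ for every $z$, and that $\frac\gamma2\|x-\bar x\|\le\|z-\bar z\|$ for $x\in p(z)$. By Fermat's rule, $(z-x)/\tau\in\partial\varphi(x)$. Hence (2.1) holds for all $z$ near $\bar z$ and $x\in p(z)$. Adding two instances shows that $p$ is $\gamma^{-1}$-Lipschitz there. As a continuous selection of $\partial\theta^*$, it is the gradient of the convex function $\theta^*$. Its Jacobians are therefore symmetric with spectrum in $[0,\gamma^{-1}]$, and this persists under limits and convex combinations.

(c) Write $Jw=\nu_1-\nu_2$ and, by (B.1), $\nu_2=Ju-\nu_3$, with $\nu_i\in\mathcal N$. Then $u\in S$ and $w+u\in S$.

(d) Near $\bar x$ we have $\psi=(f+\ell)+\sigma_{\mathcal Q-\bar\lambda}\circ F$, and $\nabla(f+\ell)(\bar x)=0$. The quotient defining $\mathrm d^2\psi(\bar x|0)(h)$ thus equals
$$\langle h,Bh\rangle+o(1)+\tfrac2t\,\sigma_{\mathcal Q-\bar\lambda}\big(F(\bar x+th')/t\big),$$
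where $F(\bar x+th')/t\to Jh$. The function $\sigma_{\mathcal Q-\bar\lambda}$ is lsc, nonnegative, and zero exactly on $\mathcal N$. So the last term tends to $\infty$ if $h\notin S$. If $h\in S$, it vanishes along the arc from (T.2). ∎

Define
$$G(x):=x-\tau\nabla f(x),\qquad C:=G'(\bar x)=I-\tau\nabla^2f(\bar x),\qquad E:=I+\tau\nabla^2\ell(\bar x),$$
and $M_D:=\nabla^2f(\bar x)D+\tau^{-1}(I-D)$. Then
$$\tau F^\tau_{\rm nor}=I-G\circ p,\qquad F^\tau_{\rm nat}=I-p\circ G,\qquad\tau M_D=I-CD,\qquad E-C=\tau B.\tag{2.2}$$
By Lemma 2.3(b) and Fermat's rule, all $(x,v,z)$ near $(\bar x,0,\bar z)$ satisfy
$$v\in\partial\psi(x),\ \ z=G(x)+\tau v\quad\iff\quad x=p(z),\ \ v=F^\tau_{\rm nor}(z).\tag{2.3}$$

### 2.2. Limiting Secants

Let $\mathcal T$ be the set of all limits
$$(h,w)=\lim_{k\to\infty}\Big(\frac{z_1^k-z_2^k}{t_k},\ \frac{p(z_1^k)-p(z_2^k)}{t_k}\Big),\qquad z_1^k,z_2^k\to\bar z,\quad t_k\downarrow0 .$$
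This is the graph of the strict graphical derivative of $p$ at $\bar z$. Its use as a test for Lipschitz invertibility is due to Kummer [11].

**Lemma 2.4.**

(a) *If $(h,w)\in\mathcal T$, then $w=Dh$ for some $D\in\partial p(\bar z)$.*

(b) *$F^\tau_{\rm nor}$ is strongly metrically regular at $\bar z$ for $0$ if and only if*
$$(Cw,w)\in\mathcal T\implies w=0.\tag{2.4}$$

(c) *Condition (2.4) implies that $F^\tau_{\rm nat}$ is strongly metrically regular at $\bar x$ for $0$. The converse holds if $C$ is invertible.*

*Proof.* (a) By (T.3) and the convexity of $\partial p(\bar z)$, we have $p(z_1^k)-p(z_2^k)=D_k(z_1^k-z_2^k)$ with $\operatorname{dist}(D_k,\partial p(\bar z))\to0$. Take a cluster point of $\{D_k\}$.

(b) Recall that $p$ is Lipschitz and $G$ is $C^1$. By (2.2), sequences as in (1.2) therefore exist for $F^\tau_{\rm nor}$ exactly when some $(h,w)\in\mathcal T$ has $h=Cw\ne0$. For $(Cw,w)\in\mathcal T$, part (a) shows that $Cw\ne0$ is equivalent to $w\ne0$.

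(c) Suppose that $x_1^k,x_2^k$ satisfy (1.2) for $F^\tau_{\rm nat}$, with limit direction $w\neq0$. The points $z_i^k:=G(x_i^k)$ then give $(Cw,w)\in\mathcal T$. Conversely, let $C$ be invertible and let $z_1^k,z_2^k$ generate $(Cw,w)\in\mathcal T$ with $w\ne0$. Since $G$ is a local diffeomorphism at $\bar x$, the points $x_i^k:=G^{-1}(z_i^k)$ satisfy (1.2) for $F^\tau_{\rm nat}$, with limit direction $w$. ∎

### 2.3. Two Structural Conditions

All further information about $p$ that we need is contained in the conditions
$$(Ew,w)\in\mathcal T\quad\forall\,w\in\mathsf A,\tag{S.1}$$
$$\mathcal R(D)\subseteq\mathsf A\quad\text{and}\quad DED\preceq D\qquad\forall\,D\in\partial_Bp(\bar z).\tag{S.2}$$

**Proposition 2.5.** *Assume (S.1) and (S.2).*

(a) *Both relations in (S.2) hold for every $D\in\partial p(\bar z)$.*

(b) *For every $w\in\mathsf A$ there is $D\in\partial_Bp(\bar z)$ with $DEw=w$.*

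*Proof.* By (S.1) and Lemma 2.4(a),
$$\text{each }w\in\mathsf A\text{ satisfies }w=DEw\text{ for some }D\in\partial p(\bar z).\tag{2.5}$$
Hence $\langle w,Ew\rangle=\|D^{1/2}Ew\|^2$, which vanishes only for $w=0$. So $\|w\|_E:=\langle w,Ew\rangle^{1/2}$ is a Euclidean norm on $\mathsf A$.

Write any $D\in\partial p(\bar z)$ as a convex combination $\sum_ia_iD_i$ with $a_i>0$ and $D_i\in\partial_Bp(\bar z)$. For $h\in\mathbb R^n$, the vectors $w_i:=D_ih$ and their mean $w:=Dh$ lie in $\mathsf A$. By (S.2),
$$\langle h,w\rangle=\sum_ia_i\langle h,w_i\rangle\ \ge\ \sum_ia_i\|w_i\|_E^2=\|w\|_E^2+\sum_ia_i\|w_i-w\|_E^2 .$$
Dropping the last sum proves (a). For (b), take $D$ from (2.5) and $h=Ew$. The left side then equals $\|w\|_E^2$, so $D_iEw=w_i=w$ for every $i$. ∎

The matrix in (b) may depend on $w$. This is enough, because the SSOSC can be tested one vector at a time.

## 3. Proximal Properties of $C^2$-Strictly Decomposable Functions

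### 3.1. Verifying (S.1)

**Proposition 3.1.** *Under (A.1) and (B.1), condition (S.1) holds.*

*Proof.* Let $x$ be near $\bar x$ with $F(x)\in\mathcal N$. Then $\bar\lambda\in\partial\sigma_{\mathcal Q}(F(x))$, so $\nabla\ell(x)\in\partial\varphi(x)$ by (T.1). Lemma 2.3(b) gives
$$p(x+\tau\nabla\ell(x))=x.$$
Write $w\in\mathsf A$ as $w_1-w_2$ with $w_i\in S$. By (T.2), there are arcs $x_i(t)=\bar x+tw_i+o(t)$ with $F(x_i(t))\in\mathcal N$. The points
$$z_i(t):=x_i(t)+\tau\nabla\ell(x_i(t))=\bar z+tEw_i+o(t)$$
satisfy $p(z_i(t))=x_i(t)$. Subtracting and dividing by $t$ yields $(Ew,w)\in\mathcal T$. ∎

### 3.2. Verifying (S.2)

This is the only place where (B.2) is used. The test points $\mu_t$ below are chosen as in [14, Section 3.1].

**Proposition 3.2.** *Under (A.1), (B.1), and (B.2), condition (S.2) holds.*

*Proof.* Let $D=\lim p'(z^k)$ with $z^k\to\bar z$, and fix $h\in\mathbb R^n$ and $\bar q\in\mathcal N^\perp$. Put $x^k:=p(z^k)$ and $w^k:=p'(z^k)h$. By Lemma 2.3(a),
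$$z^k=x^k+\tau F'(x^k)^\top\lambda^k,\qquad F(x^k)\in N_{\mathcal Q}(\lambda^k),\qquad\lambda^k\to\bar\lambda .$$
By (B.2), there are $q^k\in L(\lambda^k)$ with $q^k\to\bar q$. By (B.2) and rescaling, there are also $r^k\in T^2_{\mathcal Q}(\lambda^k,q^k)$ with $\|r^k\|\le c\|q^k\|^2$. Since $L(\lambda^k)\perp N_{\mathcal Q}(\lambda^k)$, we have $\langle q^k,F(x^k)\rangle=0$.

Fix a large $k$ and suppress it in the notation. Let $x_t:=p(z+th)=x+tw+o(t)$. We estimate
$$\Delta_t:=\theta(x_t)-\theta(x)-\langle z,x_t-x\rangle$$
in two ways. First, $\theta(x_t)=\langle z+th,x_t\rangle-\theta^*(z+th)$ and $\nabla\theta^*=p$ give
$$\Delta_t=t\langle h,x_t\rangle-\theta^*(z+th)+\theta^*(z)=\int_0^t\langle h,x_t-x_s\rangle\,\mathrm ds=\tfrac{t^2}2\langle h,w\rangle+o(t^2).$$
Second, choose $\mu_t=\lambda+tq+\frac{t^2}2r+o(t^2)\in\mathcal Q$ along a sequence $t\downarrow0$. From $\varphi(x_t)\ge\langle\mu_t,F(x_t)\rangle$ and $\varphi(x)=\langle\lambda,F(x)\rangle$ we obtain
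$$\Delta_t\ge\tfrac12\|x_t-x\|^2+\tau\langle\lambda,F(x_t)-F(x)-F'(x)(x_t-x)\rangle+\tau\langle\mu_t-\lambda,F(x_t)\rangle .$$
Divide by $t^2/2$, use $\langle q,F(x)\rangle=0$, and let $t\downarrow0$ along this sequence:
$$\langle h,w\rangle\ge\|w\|^2+\tau\langle\lambda,F''(x)[w,w]\rangle+2\tau\langle q,F'(x)w\rangle+\tau\langle r,F(x)\rangle .$$

Now let $k\to\infty$. The last term tends to zero, because $\{r^k\}$ is bounded and $F(\bar x)=0$. Therefore
$$\langle h,Dh\rangle\ge\langle Dh,EDh\rangle+2\tau\langle\bar q,JDh\rangle\qquad\forall\,h\in\mathbb R^n,\ \bar q\in\mathcal N^\perp .$$
The choice $\bar q=0$ gives $DED\preceq D$. A linear function that is bounded above on a subspace vanishes there, so $JDh\in(\mathcal N^\perp)^\perp=\operatorname{span}\mathcal N$. By Lemma 2.3(c), $Dh\in\mathsf A$. ∎

## 4. Equivalence of the SSOSC and the Other Conditions

We keep the numbering of the conditions in [14, Theorem 4.1].

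**Theorem 4.1.** *Under (A.1), (B.1), and (B.2), the following are equivalent.*

(i) *There is $\sigma_1>0$ with $\langle h,Bh\rangle\ge\sigma_1\|h\|^2$ for all $h\in\mathsf A$.*

(ii) *There are $\sigma_2>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $0$ such that each $v\in V$ admits $u=u(v)\in U\cap(\partial\psi)^{-1}(v)$, where $u(0)=\bar x$, with*
$$\psi(x)\ge\psi(u)+\langle v,x-u\rangle+\tfrac{\sigma_2}2\|x-u\|^2\quad\forall\,x\in U.$$

(iii) *$\mathrm d^2\psi(\bar x|0)\ge0$, and $\partial\psi$ is strongly metrically regular at $\bar x$ for $0$.*

(iv) *$\mathrm d^2\psi(\bar x|0)\ge0$, and $F^\tau_{\rm nor}$ is strongly metrically regular at $\bar z$ for $0$.*

(v) *$\mathrm d^2\psi(\bar x|0)\ge0$, and $M_D$ is invertible for all $D\in\partial p(\bar z)$.*

(vi) *$\langle h,Bh\rangle\ge0$ for all $h\in\mathsf A$, and $M_D$ is invertible for all $D\in\partial_Bp(\bar z)$.*

(vii) *There is $\sigma_3>0$ with $D\nabla^2f(\bar x)D+\tau^{-1}D(I-D)\succeq\sigma_3D^2$ for all $D\in\partial_Bp(\bar z)$.*

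(viii) *There is $\sigma_4>0$ with $D\nabla^2f(\bar x)D+\tau^{-1}D(I-D)\succeq\sigma_4D^2$ for all $D\in\partial p(\bar z)$.*

(ix) *There is $\sigma_5>0$ with $D\nabla^2f(p(z))D+\tau^{-1}D(I-D)\succeq\sigma_5D^2$ for all $z$ near $\bar z$ and all $D\in\partial p(z)$.*

*These conditions imply the next one, and they are equivalent to it when $I-\tau\nabla^2f(\bar x)$ is invertible.*

(x) *$\mathrm d^2\psi(\bar x|0)\ge0$, and $F^\tau_{\rm nat}$ is strongly metrically regular at $\bar x$ for $0$.*

The statement differs from [14] in two respects. First, we spell out the requirement $u(0)=\bar x$. It is implicit in [14], where (ii) expresses tilt stability of $\bar x$, and it cannot be omitted.

**Example 4.2.** Let $\varphi\equiv0$, $f(x)=3x^4-4x^3$, and $\bar x=0$. Then (i) fails. However,
$$f(x)-f(u)-f'(u)(x-u)=(x-u)^2(3x^2+6ux+9u^2-4x-8u),$$
and for $u$ near $1$ the last factor is at least $\frac12$ for all $x$. Since $f'(1)=0$ and $f''(1)\neq0$, condition (ii) without $u(0)=\bar x$ would hold with $U=\mathbb R$.

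Second, [14] has the additional hypothesis (B.3). It requires $p$ to be differentiable at $x+\tau F'(x)^\top\lambda$ for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $F(x)\in\operatorname{ri}\mathcal N$ and $\lambda\in\operatorname{ri}\mathcal G$. Here $\mathcal G$ is the smallest exposed face of $\mathcal Q$ containing $\bar\lambda$. This does not follow from Assumption 2.1.

**Example 4.3.** Let $F$ be the identity on $\mathbb R^2$, $\bar x=\bar\lambda=0$, $\nabla f(0)=0$, $\tau=1$, and $\varphi=\sigma_{\mathcal Q}$ with
$$\mathcal Q=\{\lambda:\lambda_2\ge\lambda_1^2+\max\{\lambda_1,0\}^2\}.$$
Conditions (A.1) and (B.1) are clear. Condition (B.2) holds with $c=5$: take for $L(\lambda)$ the tangent line at boundary points and $\mathbb R\times\{0\}$ at interior points. Here $\mathcal N=\{0\}\times\mathbb R_-$, $\mathcal G=\{0\}$, and $I-p$ is the projection onto $\mathcal Q$. For $s>0$, the projection of $(\xi,-s)$ has first coordinate $\xi/(1+2s)+o(\xi)$ as $\xi\uparrow0$, and $\xi/(1+4s)+o(\xi)$ as $\xi\downarrow0$. So $p$ is not differentiable at any point of $\operatorname{ri}\mathcal N$, and (B.3) fails.

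One implication of the theorem needs no decomposability. It is known from [6, 7], and perturbation arguments of a related kind appear in [5, 7]. We derive it from a single proximal step.

**Proposition 4.4.** *For any proper lsc function $\psi$ with $0\in\partial\psi(\bar x)$, condition (iii) implies (ii).*

*Proof.* Let $u:V_0\to U_0$ be a single-valued localization of $(\partial\psi)^{-1}$ around $(0,\bar x)$, with Lipschitz constant $\kappa>0$. Put $\eta:=1/(2\kappa)$ and $\psi_v:=\psi-\langle v,\cdot\rangle$.

The point $\bar x$ is the unique minimizer of $\psi+\frac\eta2\|\cdot-\bar x\|^2$ on some closed ball $X\subseteq U_0$ around $\bar x$. Otherwise we would have $\mathrm d^2\psi(\bar x|0)(h)\le-\eta$ for some unit vector $h$. Given $(y,v)$, choose
$$x\in\operatorname*{argmin}_X\ \psi_v+\tfrac\eta2\|\cdot-y\|^2 .$$
By compactness, lower semicontinuity, and this uniqueness, $x\to\bar x$ as $(y,v)\to(\bar x,0)$. So there are neighborhoods $U\subseteq X$ of $\bar x$ and $V\subseteq V_0$ of $0$ such that $x\in\operatorname{int}X$ and $v+\eta(y-x)\in V_0$ whenever $(y,v)\in U\times V$. Shrink $V$ so that $u(V)\subseteq U$.

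Fix $v\in V$. Fermat's rule gives $x=u(v+\eta(y-x))$, and hence
$$\|x-u(v)\|\le\tfrac12\|x-y\|.\tag{4.1}$$
For $y=u(v)$ this forces $x=u(v)$. Thus $u(v)$ minimizes $\psi_v+\frac\eta2\|\cdot-u(v)\|^2$ on $X$. For arbitrary $y\in U$, we use the minimality of $x$, then that of $u(v)$, and then (4.1):
$$\begin{aligned}\psi_v(y)&\ge\psi_v(x)+\tfrac\eta2\|x-y\|^2\\&\ge\psi_v(u(v))+\tfrac\eta2\big(\|x-y\|^2-\|x-u(v)\|^2\big)\\&\ge\psi_v(u(v))+\tfrac{3\eta}8\|x-y\|^2 .\end{aligned}$$
By (4.1) again, $\|y-u(v)\|\le\frac32\|x-y\|$. So (ii) holds with $\sigma_2=\eta/3$. ∎

*Proof of Theorem 4.1.* By Section 3, Proposition 2.5 applies. We use (2.2) throughout. The matrix on the left in (vii) and (viii) is $DM_D$.

**(i) ⟹ (viii).** For $D\in\partial p(\bar z)$, Proposition 2.5(a) gives
$$\tau DM_D=D-DCD\succeq D(E-C)D=\tau DBD\succeq\tau\sigma_1D^2 .$$

**(viii) ⟹ (ix).** Put $W(z,D):=I-D^{1/2}G'(p(z))D^{1/2}$. The matrix on the left in (ix) equals $\tau^{-1}D^{1/2}W(z,D)D^{1/2}$. For $D\in\partial p(\bar z)$, the symmetric matrix $W(\bar z,D)$ is the identity on $\ker D$. By (viii), it is positive definite on $(\ker D)^\perp=\mathcal R(D^{1/2})$. Hence $W(\bar z,D)\succ0$.

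Since $W$ is continuous and $\partial p$ is compact-valued and upper semicontinuous, there is $\delta>0$ with $W(z,D)\succeq\delta I$ for all $z$ near $\bar z$ and $D\in\partial p(z)$. By Lemma 2.3(b),
$$D^{1/2}W(z,D)D^{1/2}\succeq\delta D\succeq\delta\gamma D^2 .$$

**(ix) ⟹ (vii) ⟹ (i).** The first implication is trivial. For $w\in\mathsf A$, Proposition 2.5(b) gives $D\in\partial_Bp(\bar z)$ with $DEw=w$. Then $M_DEw=\tau^{-1}(E-C)w=Bw$. Testing (vii) with the vector $Ew$ yields $\langle w,Bw\rangle\ge\sigma_3\|w\|^2$.

**(i) ⟹ (v), (vi).** The two nonnegativity conditions follow from (i) and Lemma 2.3(d). If $D\in\partial p(\bar z)$ and $M_Dh=0$, then (viii) gives $Dh=0$. Hence $h=CDh=0$.

**(vi) ⟹ (i).** We first note that
$$M_D\text{ invertible},\quad DCw=w\quad\implies\quad w=0.\tag{4.2}$$
Indeed, $\tau M_DCw=C(w-DCw)=0$, so $Cw=0$ and $w=DCw=0$.

Now let $w\in\mathsf A$ with $\langle w,Bw\rangle=0$, and take $D\in\partial_Bp(\bar z)$ with $DEw=w$. As $B$ is positive semidefinite on $\mathsf A$, we have $Bw\in\mathsf A^\perp$, and $\mathsf A^\perp\subseteq\ker D$ by (S.2). Thus $DCw=DEw=w$, and (4.2) gives $w=0$. So $B$ is positive definite on $\mathsf A$.

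**(v) ⟹ (iv).** Lemma 2.4(a) and (4.2) give (2.4). Apply Lemma 2.4(b).

**(iv) ⟹ (iii).** Let $\zeta$ be the Lipschitz local inverse of $F^\tau_{\rm nor}$. By (2.3), $p\circ\zeta$ is a single-valued Lipschitz localization of $(\partial\psi)^{-1}$ around $(0,\bar x)$.

**(iii) ⟹ (ii).** This is Proposition 4.4.

**(ii) ⟹ (i).** Adding two growth inequalities gives
$$\langle v_1-v_2,u(v_1)-u(v_2)\rangle\ge\sigma_2\|u(v_1)-u(v_2)\|^2\quad\forall\,v_1,v_2\in V.\tag{4.3}$$
In particular, $u$ is Lipschitz. The mapping $\zeta(v):=G(u(v))+\tau v$ is therefore continuous, with $\zeta(0)=\bar z$. By (2.3), $p(\zeta(v))=u(v)$ and $F^\tau_{\rm nor}(\zeta(v))=v$ for $v$ in an open ball around $0$. So $\zeta$ is injective on this ball, and by (T.4) its image is a neighborhood of $\bar z$. On that neighborhood, (4.3) becomes
$$\langle F^\tau_{\rm nor}(z_1)-F^\tau_{\rm nor}(z_2),\,p(z_1)-p(z_2)\rangle\ge\sigma_2\|p(z_1)-p(z_2)\|^2 .$$
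Passing to limiting secants gives $\langle h-Cw,w\rangle\ge\tau\sigma_2\|w\|^2$ for all $(h,w)\in\mathcal T$. By (S.1) we may take $h=Ew$ for any $w\in\mathsf A$, which yields (i).

**Condition (x).** Lemma 2.4(b) and (c) show that (iv) implies (x), and that the converse holds when $C=I-\tau\nabla^2f(\bar x)$ is invertible. ∎

## 5. Conclusion

The characterizations of the SSOSC found by Ouyang and Milzarek follow from two properties of the proximity operator. Each pair $(Ew,w)$ with $w\in\mathsf A$ is a limiting secant, and each limiting Jacobian $D$ satisfies $\mathcal R(D)\subseteq\mathsf A$ and $DED\preceq D$. The first property comes from two feasible arcs and the second from a Taylor expansion. No particular Jacobian has to be identified, so neither epi-calculus nor hypothesis (B.3) is required.
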